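\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\ob}{\bar{\omega}}

\title{\bfseries Lower Bounds for Regret in Range Searching over\\ Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barman, Krishnamurthy, and Rahul determined how many samples are needed to find a near-optimal arm in each of a collection of intervals. They proposed two extensions: regret guarantees, and higher-dimensional ranges such as rectangles. We show how far these extensions can go. There are $n$ stochastic arms, and in each of $T$ rounds the algorithm must pull an arm in an adaptively chosen range.

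For intervals the minimax regret is $\Theta(\sqrt{nT})$, whatever the size of their hitting set. Our main result is that this rate is impossible in the plane: axis-parallel rectangles force regret $\Omega(\sqrt{nT\log\log n/\log\log\log n})$, while $O(\sqrt{nT\log\log n})$ is achievable. The latter bound is tight for boxes in every fixed dimension $d\ge4$. For general families in which each arm lies in at most $\kappa$ ranges, the worst-case regret is $\Theta(\sqrt{nT\log\kappa})$.

In the lower bounds for rectangles and for general families, the factor multiplying $nT$ is, respectively, almost exponentially and exponentially larger than what the absence of small hitting sets yields. These bounds come from a planted construction that repeatedly makes the algorithm's past samples useless.
\end{abstract}

\section{Introduction}

A range-maximum query asks for the heaviest input point inside a given range. Barman, Krishnamurthy, and Rahul~\cite{BKR21} introduced a multi-armed bandit (MAB) form of this problem, in which each point is an arm and its weight is an unknown mean. For $n$ arms on a line and intervals whose smallest hitting set has size $\tau$, they showed that $\Theta(\frac{n}{\eps^2}\log\frac{\tau}{\eps\delta})$ samples are needed, in the worst case, to find an $\eps$-optimal arm in every interval with probability $1-\delta$. They closed by asking for algorithms with small \emph{regret} across all the intervals, and for extensions to rectangles.

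We study the two questions together. In each round a query range arrives, and the algorithm pulls an arm in it and observes the reward. It is compared with the best arm in that range. In the crowdsourcing example of~\cite{BKR21}, customers now arrive one at a time with a price range, and the platform learns about a worker only by hiring that worker. A second constraint, such as turnaround time, turns the intervals into rectangles. Since demand can react to past outcomes, the queries may be chosen adaptively.

With a single range, the minimax regret is $\Theta(\sqrt{nT})$~\cite{ACFS02,AB09}. We ask how much more a family of ranges must cost.

\paragraph{Our Contributions and Techniques.} We establish the following.
\begin{itemize}
\item[(i)] For intervals, regret $O(\sqrt{nT})$ is achievable (Theorem~\ref{thm:intervals}). Thus the factor $\log(\tau/\eps)$ of~\cite{BKR21} has no counterpart for regret.
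\item[(ii)] For axis-parallel boxes in $\mathbb{R}^d$, regret $O(\sqrt{nTd\log\log n})$ is achievable. If each arm lies in at most $\kappa$ ranges, then regret $O(\sqrt{nT\log\kappa})$ is achievable (Theorem~\ref{thm:decomp}).
\item[(iii)] For fixed $d\ge4$ the bound for boxes is tight, even when $\tau=1$ (Theorem~\ref{thm:four}).
\item[(iv)] Rectangles in the plane force regret $\Omega(\sqrt{nT\log\log n/\log\log\log n})$, which is within a factor $\sqrt{\log\log\log n}$ of (ii). The bound $\sqrt{nT\log\kappa}$ is tight for $n\ge2^\kappa$ (Theorem~\ref{thm:main}).
\end{itemize}

Item (iii) follows from a short argument: if hitting all ranges of size at least $r$ takes half of the arms, then the regret is $\Omega(\sqrt{nT\log r})$. That argument cannot give (iv). Its hypothesis forces $r=O(\log\log n)$ for rectangles~\cite{AES10}, and, by random sampling, $r=O(\log\kappa)$ when each arm lies in at most $\kappa$ ranges. It therefore stops at $\sqrt{nT\log\log\log n}$ and $\sqrt{nT\log\log\kappa}$.

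For (iv), our main contribution, we divide time into $J$ stages and make each stage cost $\sqrt{nT/J}$, as if the algorithm had to start afresh. Each stage has its own good arms. Earlier sampling exposes most of them, but an $e^{-O(J)}$ fraction have been unlucky and still look ordinary. We plant the good arms so that a hidden subfamily of ranges contains unlucky good arms, avoids all the others, and yet looks uniformly random. After a stage, its good arms must be avoided forever. We therefore confine them to one of $2J$ classes of arms, and hide which one by simulating good arms in the other classes.

\paragraph{Related Work.} The closest work is~\cite{BKR21}, which builds on best-arm identification~\cite{EMM06} and skyline identification~\cite{CSU18}. Without geometry, our model is the stochastic sleeping bandit of Kleinberg, Niculescu-Mizil, and Sharma~\cite{KNS10}, who obtained gap-dependent bounds. Huang, Hu, and Pan~\cite{HHP26} review the worst-case bounds, namely $O(\sqrt{nT\log T})$ and $\Omega(\sqrt{nT})$, and prove larger lower bounds for two specific algorithms. We know of no earlier lower bound above $\sqrt{nT}$ that applies to all algorithms in this model. Logarithmic factors are known to be necessary for linear bandits with changing action vectors~\cite{LWZ19}. Sleeping bandits with adversarial rewards are studied in, e.g., \cite{NM24,SZ23}.

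Our algorithm adapts the MOSS index~\cite{AB09,DP16}. Item (iii) uses a construction of Pach and Tardos~\cite{PT13}. Making a planted structure look random is known as quiet planting~\cite{KZ09}, and we pass from relative entropy to a coupling by the method of Marton~\cite{Mar86}.

\medskip\noindent
\emph{Naive Algorithms:} Running UCB within the queried range gives $O(\sqrt{nT\log T})$. Running a separate copy of anytime MOSS for each range gives $O(\sqrt{nT\kappa})$. If the queries are fixed in advance, then $O(\sqrt{nT})$ is achievable for every family (Section~\ref{sec:upper}), so adaptivity is necessary for our lower bounds.

\section{Notation and Preliminaries}

Arm $a\in[n]$ yields independent rewards from a fixed distribution on $[0,1]$ with unknown mean $\mu_a$. The algorithm knows the horizon $T\ge n$ and a family $\F$ of nonempty subsets of $[n]$, called \emph{ranges}. In geometric instances the arms are known points, and $\F$ consists of the subsets cut out by intervals, rectangles, or boxes.

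In round $t$ an adversary queries a range $S_t\in\F$, and the algorithm pulls an arm $a_t\in S_t$. The adversary may use the means, the past pulls and rewards, and its own randomness. It does not see future rewards.

\begin{definition}[Regret]
Let $\mu_t^*=\max_{a\in S_t}\mu_a$. The regret is $\E\sum_{t\le T}(\mu^*_t-\mu_{a_t})$. We write $\Reg(\F,T)$ for the infimum over algorithms of its supremum over reward distributions and adversaries.
\end{definition}

\begin{definition}[Decomposability]
For $\kappa\ge2$, the family $\F$ is $\kappa$-decomposable iff there is a collection $\mathcal{Q}$ of nonempty sets with $\sum_{Q\in\mathcal Q}|Q|\le\kappa n$ such that every range is a union of at most $\kappa$ members of $\mathcal Q$.
\end{definition}

If each arm lies in at most $\kappa$ ranges, we can take $\mathcal Q=\F$. Boxes in $\mathbb{R}^d$ are $(O(\log n))^d$-decomposable, using products of dyadic intervals of ranks as in a range tree. Every family is $n$-decomposable, using singletons.

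\paragraph{Two Inequalities.} Logarithms are natural. We use the following known results.
\begin{itemize}
\item \emph{Harris inequality}~\cite[Chapter 20]{LP17}. Conditioning a Poisson process on a decreasing event does not increase the expectation of an increasing function.
\item \emph{Finner's inequality}~\cite{Fin92}. Let $(Z_x)$ be independent, and let $f_L\ge0$ depend only on $(Z_x)_{x\in L}$. If $\alpha_L\ge0$ and $\sum_{L\ni x}\alpha_L\le1$ for every $x$, then $\E\prod_Lf_L^{\alpha_L}\le\prod_L(\E f_L)^{\alpha_L}$.
\end{itemize}

\section{Algorithms for Intervals and Decomposable Ranges}
\label{sec:upper}

In this section $\eps=\sqrt{n/T}$, so that $\eps T=n/\eps=\sqrt{nT}$. Let $\muhat_a(s)$ be the average of the first $s$ rewards of arm $a$, let $N_a$ be its current number of pulls, and abbreviate $\muhat_a=\muhat_a(N_a)$. Algorithm~\ref{alg:clock} gives each arm a \emph{clock} $x_a$, which controls its exploration bonus through
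\[
\phi(s,x)=\sqrt{24\log(e+x/s)/s}.
\]

\begin{algorithm}[h]
\small
\caption{\textsc{Clock-UCB}}
\label{alg:clock}
{\bf Input:} An initial value $x_0\ge\eps^{-2}$ for all clocks, and a rule for the increments $z_t(a)\ge0$.
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State If $S_t$ contains an arm that has never been pulled, pull it and go to the next round
\State Compute $\theta_t=\max_{a\in S_t}\{\muhat_a+\phi(N_a,x_a)\}$ and the increments $z_t(a)$ for $a\in S_t$
\State Pull an arm attaining $\theta_t$, and add $z_t(a)$ to $x_a$ for each $a\in S_t$
\EndFor
\end{algorithmic}
\end{algorithm}

First pulls cost at most $n\le\sqrt{nT}$ in total, and we omit those rounds from all sums. Let $\Delta_a(x)$ be the supremum of $|\muhat_a(s)-\mu_a|$ over those $s$ at which this deviation exceeds $\phi(s,x)+\eps$, or zero if there are none. It is nonincreasing in $x$. The next two lemmas are proved in Appendix~\ref{app:upper}.

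\begin{lemma}\label{lem:dev}
For $x\ge\eps^{-2}$ and $1\le q\le10$, we have $\E(\Delta_a(x)/\eps)^q=O((x\eps^2)^{-6})$.
\end{lemma}

\begin{lemma}\label{lem:over}
If the clocks always sum to at most $\Gamma T$, then the regret of \textsc{Clock-UCB} is at most
\[
O\big(\sqrt{nT\log(e+\Gamma)}\big)+\E\sum_t(\mu_t^*-\theta_t).
\]
\end{lemma}

If $g$ is a best arm of $S_t$, then
\begin{equation}\label{eq:under}
\mu_t^*-\theta_t\le\eps+\Delta_g(x_g).
\end{equation}
When the queries are fixed in advance, $g$ is not random, and clocks frozen at $\eps^{-2}$ give regret $O(\sqrt{nT})$. An adaptive adversary can instead seek out ranges whose best arm has been unlucky. The increments limit how long it can exploit each such arm.

\begin{theorem}\label{thm:intervals}
If $\F$ is a family of intervals, then $\Reg(\F,T)=O(\sqrt{nT})$.
\end{theorem}
\begin{proof}
Take $x_0=\eps^{-2}$. In round $t$ let $\psi_a=\eps+\theta_t-\muhat_a$, and let $z_t(a)$ be proportional to $\psi_a^{-2}$ with sum $1$ over $S_t$. The clocks sum to at most $2T$, so it suffices to bound $\E\sum_t(\mu_t^*-\theta_t)$ over the rounds with $\mu_t^*-\theta_t>2\eps$.

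Define the level $\ell_a=\lfloor\mu_a/\eps\rfloor$ and let $Z_a=1+\Delta_a(x_0)/\eps$. In such a round, let $g$ be any arm of the highest level in $S_t$, and write $\Delta=\Delta_g(x_g)$. Since $\mu_g>\theta_t+\eps$, we have $\mu_g-\muhat_g>\psi_g\ge\eps+\phi(N_g,x_g)$. Hence $\mu_g-\muhat_g\le\Delta$, which gives $\eps\le\psi_g\le\Delta$ and $\mu_t^*-\theta_t\le2\Delta$.

Every $a\in S_t$ satisfies $\muhat_a-\mu_a\le\psi_a+\Delta_a(x_0)$. Therefore
\[
\eps(1+\ell_g-\ell_a)\le2\eps+(\mu_g-\theta_t)+(\theta_t-\muhat_a)+(\muhat_a-\mu_a)\le\Delta+3\psi_a+\Delta_a(x_0)\le4\psi_aZ_a\Delta/\eps.
\]
Using $z_t(a)/z_t(g)=\psi_g^2/\psi_a^2$, we obtain
\begin{equation}\label{eq:charge}
z_t(a)(\mu_t^*-\theta_t)\le\frac{32\,\eps Z_a^2}{(1+\ell_g-\ell_a)^2}\Big(\frac{\Delta_g(x_g)}{\eps}\Big)^5z_t(g).
\end{equation}
For each $a\in S_t$, apply \eqref{eq:charge} with $g$ the highest-level arm of $S_t$ that is nearest to $a$ in left-to-right order. Because $S_t$ is an interval, for a given $a$ and a given level only two arms can ever play this role.

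Fix such a pair $(a,g)$. Increments are at most $1$, so those made while $x_g\in[x_0+i,x_0+i+1)$ sum to at most $2$. By Cauchy--Schwarz and Lemma~\ref{lem:dev}, the expected sum of \eqref{eq:charge} over the rounds is
\[
O\Big(\frac{\eps}{(1+\ell_g-\ell_a)^2}\sum_{i\ge0}(1+i\eps^2)^{-3}\Big)=O\Big(\frac{1}{\eps(1+\ell_g-\ell_a)^2}\Big).
\]
Summing over the levels $\ell_g\ge\ell_a$ and over $a$ gives $O(n/\eps)$.
\end{proof}

\begin{theorem}\label{thm:decomp}
If $\F$ is $\kappa$-decomposable, then $\Reg(\F,T)=O(\sqrt{nT\log\kappa})$.
\end{theorem}
\begin{proof}
Take $x_0=\kappa\eps^{-2}$. For each piece $Q$ in the decomposition of $S_t$, add $1/|Q|$ to the clock of every arm of $Q$. The clocks sum to at most $2\kappa T$.

Fix a best arm $g_Q$ in each $Q$, and charge round $t$ to a piece whose $g_Q$ is a best arm of $S_t$. After $i$ rounds have been charged to $Q$, the clock of $g_Q$ is at least $x_0+i/|Q|$. By \eqref{eq:under} and Lemma~\ref{lem:dev},
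\[
\E\sum_t(\mu_t^*-\theta_t)\le\eps T+O(\eps)\sum_Q\sum_{i\ge0}\Big(\kappa+\frac{i\eps^2}{|Q|}\Big)^{-6}\le\eps T+O\Big(\frac{\sum_Q|Q|}{\eps\kappa^5}\Big)=O(\sqrt{nT}).
\]
Lemma~\ref{lem:over} completes the proof.
\end{proof}

\section{Lower Bounds for Regret}
\label{sec:lower}

From now on $\eps\le1/4$ is a parameter of the instance. Each arm is either \emph{good}, with rewards $\Ber(\frac12+\eps)$, or \emph{bad}, with rewards $\Ber(\frac12)$. We choose the good arms at random, which suffices for a minimax bound. The likelihood ratio $\lr_a$ starts at $1$. Each pull of $a$ multiplies it by $1+2\eps$ if the reward is $1$, and by $1-2\eps$ otherwise.

\begin{lemma}\label{lem:lr}
Let $a$ be a bad arm, let $p\in(0,1)$, and fix a round. The probability that $\lr_a$ has exceeded $1000$ by then, or is then below $p$, is at most
$10^{-3}+(8+4\eps^2\E N_a)/\log(1/p)$.
\end{lemma}
\begin{proof}
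The ratio is a nonnegative martingale, so it exceeds $1000$ with probability at most $10^{-3}$. Stop it when it does. Then $\log(1500/\lr_a)$ is nonnegative, starts below $8$, and has drift $-\frac12\log(1-4\eps^2)\le4\eps^2$ per pull. Apply Markov's inequality.
\end{proof}

\subsection{Warm-Up: Boxes in Four Dimensions}

\begin{lemma}\label{lem:net}
Let $r$ be sufficiently large and $T\ge n\log r$. If every set of more than $n/2$ arms contains a range of size at least $r$, then $\Reg(\F,T)=\Omega(\sqrt{nT\log r})$.
\end{lemma}
\begin{proof}
Let $\eps^2=10^{-3}n\log r/T$, and make each arm good independently with probability $1/10$. Call $a$ \emph{uncertain} if $1/r\le\lr_a\le1000$. By Lemma~\ref{lem:lr}, in each round the expected fraction of arms that are not uncertain is at most $0.11$. So with probability at least $3/4$ some range of size at least $r$ consists of uncertain arms, and the adversary then queries one.

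The queries depend only on the observed history. Hence the arms are independent under the posterior, and $a$ has odds $\lr_a/9$ of being good. In an uncertain range, with constant probability the pulled arm is bad and another arm is good. The regret is thus $\Omega(\eps T)$.
\end{proof}

Together with Theorem~\ref{thm:decomp}, this already shows that the family of all nonempty subsets has minimax regret $\Theta(\sqrt{nT\log n})$ for $T\ge n\log n$.

\begin{theorem}\label{thm:four}
For all large $n$, there are $n$ points in $\mathbb{R}^4$ and a family $\F$ of axis-parallel boxes with a common interior point such that $\Reg(\F,T)=\Omega(\sqrt{nT\log\log n})$ for all $T\ge n\log\log n$.
\end{theorem}
\begin{proof}
For each $r\ge2$, Pach and Tardos~\cite[Lemma 2.1 with $c=4$, $d=3r-4$]{PT13} construct $(3r-3)4^{3r-5}$ axis-parallel rectangles with the following property. For every subfamily containing more than half of them, some point of the plane is covered by exactly $r$ rectangles, all in the subfamily. The property persists for a union of disjoint translates.

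Take $r=\Theta(\log n)$ and enough translates to get between $n/2$ and $n$ rectangles. Map the rectangle with sides $(x_1,x_2)$ and $(y_1,y_2)$ to the arm $(x_1,-x_2,y_1,-y_2)$. The rectangles covering $(x,y)$ become the arms in the orthant below $(x,-x,y,-y)$. These orthants can be truncated to boxes with a common interior point. Place any remaining arms outside the boxes, and apply Lemma~\ref{lem:net} to the others.
\end{proof}

\subsection{The Main Instance}

Let $r$ be a large even integer and $J=r/2$. Asymptotic notation now refers to $r\to\infty$, uniformly in $n$, $T$, and the algorithm. One construction gives both main bounds, according to a parameter $h\in\{1,r\}$. The case $h=1$ gives rectangles.

Let $\delta=10^{-5}$ and $\chi(c)=\sum_{i>c}e^i/i!$. Let $c$ be the least integer with $\chi(c)\le\delta h/(2r)$. Then $c=O(\log r)$ if $h=1$, and $c=O(1)$ if $h=r$. Set
\[
D=4^r,\quad p=\frac1D,\quad\gamma=D^{-4},\quad K=D\gamma^{-c},\quad k=K^{20},\quad b=2^k,\quad m=b^{k-1},\quad\beta=\frac Dk,\quad\beta_0=\frac Kk.
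\]
A \emph{line} of the grid $[b]^k$ is obtained by fixing all coordinates but one. There are $km$ lines, and each grid point lies on $k$ of them. The elements $(x,i)$ of $G=[b]^k\times[r]$ are \emph{sites}, and $i$ is the \emph{class} of the site.

Let $M_j=|G|^{2j}$ and $V=\prod_{j=1}^J(G\times[M_j])$. Suppose that $n>|V|^{11}$, and let $M=\lfloor(n-1)/|V|\rfloor\ge|V|^{10}$. Each $v\in V$ is a \emph{cluster} of $M$ arms. One leftover arm forms a singleton range, and the adversary \emph{idles} by querying it.

A \emph{stage-$j$ board} is obtained from $V$ by fixing all factors except the $j$th. It is a copy of $G$ with $M_j$ clusters at each site, and the stage-$j$ boards partition $V$. For every board, line $L$, and set $C\subseteq[r]$ with $|C|>r-h$, the arms of that board at the sites $L\times C$ form a range. Call the resulting family $\F_{r,h}$.

\begin{lemma}\label{lem:geom}
We have $\log\log|V|=O(rc)$, and each arm lies in at most $Jk2^r=2^{O(rc)}$ ranges. The arms can be placed in the plane so that every range of $\F_{r,1}$ is cut out by an axis-parallel rectangle.
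\end{lemma}
\begin{proof}
The first sentence follows from $\log|V|=O(r^2k^2)$ and $\log k=O(rc)$.

Call a set system \emph{realizable} if it has such a placement with distinct $x$-coordinates and distinct $y$-coordinates. Replacing each element by a tight group of points preserves realizability. So does taking the product of two systems, whose ranges are the sets $S\times\{w\}$ and $\{v\}\times S'$. To see this, place $(v,w)$ at $(x_w+\alpha x_v,\;y_v+\alpha y_w)$ for a small $\alpha>0$, as in the classical digit-reversal point sets. A thin vertical strip selects one value of $w$, and within it the points are ordered, in both coordinates, as in the first system. Thin horizontal strips do the same for the second system.

The grid with its lines is a product of $k$ single-range systems. We obtain $\F_{r,1}$ by replacing each grid point by $rM_j$ points, taking the product over $j$, and replacing each point by $M$ arms. Leftover arms are placed far away.
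\end{proof}

\subsection{Playing on One Board}

The adversary keeps track of \emph{tokens}, each located at a site. A token stands for a possible good arm, and it \emph{dies} when that arm can no longer be kept hidden. A \emph{profile} is a vector $y\in[0,1/b]^G$. An \emph{ideal pair} $(Y^*,O^*)$ for $y$ consists of independent token counts $Y^*_{x,i}\sim\Poi(y_{x,i})$ and, independently of them, a set $O^*$ containing each line independently with probability $\beta$.

We would like the lines of $O^*$ to avoid all dead good arms, although a typical line will contain exponentially many in $r$. To arrange this, we select tokens as follows. A \emph{marking} of a class declares each line \emph{sparse} independently with probability $\beta_0$. Put $\omega_L=\gamma$ for sparse lines, and $\omega_L=\ob:=(1-\beta_0\gamma)/(1-\beta_0)$ for the others. Then $\E\omega_L=1$ and $1\le\ob\le1+2\beta_0$. Given the marking, each token of this class at grid point $x$, dead or alive, is \emph{accepted} independently with probability
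\[
A_x/\ob^k,\qquad\text{where } A_x=\prod_{L\ni x}\omega_L.
\]
Only accepted tokens will be turned into good arms. The next lemma, proved in Appendix~\ref{app:plant}, says that this planting can be disguised as an ideal pair in all classes at once.

\begin{lemma}[Planting]\label{lem:plant}
Fix a profile $y$ and a finite set $W$ of dead tokens. One can jointly generate live tokens, markings, and acceptance decisions for all classes, an ideal pair $(Y^*,O^*)$, and a set $B\subseteq O^*$, so that:
\begin{enumerate}
\item[(a)] In each class $i$ taken alone, the live token counts are independent $\Poi(\ob^ky_{x,i})$, the marking is independent of them, and the marking and acceptance follow the rules above.
\item[(b)] For every $L\in O^*\setminus B$ and every class $i$, each site $(x,i)$ with $x\in L$ has exactly $Y^*_{x,i}$ accepted live tokens. If these counts sum to at most $c$, then $L\times\{i\}$ has no accepted dead token.
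\item[(c)] $\E|B|=O\big(rm/D^3+\gamma D\,\ob^{-k}|W|\big)$.
\end{enumerate}
\end{lemma}

We next describe the queries. Suppose the board carries \emph{active} tokens forming a Poisson process with site counts $Y^*$, on a space that refines the sites. After each round, an opponent may choose a new region of this space and kill the tokens in it. The opponent uses only the ranges queried so far and independent randomness. Let $\Lambda$ be the total intensity of the chosen regions. An active token is \emph{removed} once it has been killed or has been discarded by Algorithm~\ref{alg:query}.

For a distribution $\nu$ on lines, put $\nu(x)=\sum_{L\ni x}\nu(L)$. Call $\nu$ \emph{balanced} if the set $U_\nu=\{x:\frac12\le m\nu(x)\le2\}$ contains at least $0.999\,b^k$ grid points.

\begin{algorithm}[h]
\small
\caption{\textsc{Query}$(O)$}
\label{alg:query}
{\bf Input:} A set $O$ of lines, and a sequence of rounds divided into $s=rm/h$ equal slots.
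\begin{algorithmic}[1]
\For{each slot}
\State By a fixed rule, choose a balanced $\nu$ supported on lines $L\in O$ with no removed token in $L\times[r]$; if there is none, idle for this slot
\State Draw $L\sim\nu$. In each class with more than $c$ active tokens on $L$, discard those tokens
\State In each round of the slot, let $C$ be the set of classes with no removed token on $L$. Query $L\times C$ if $|C|>r-h$, and idle otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{score} of a run is the average, over its rounds, of the number of classes in which the queried range contains an active token. The following lemma is proved in Appendix~\ref{app:query}.

\begin{lemma}[Querying]\label{lem:query}
Suppose that $\sum_{x,i}y_{x,i}\ge3rm/8$. With probability $1-o(1)$, simultaneously for all $B\subseteq O^*$ with $|B|\le m/D$, the run of \textsc{Query}$(O^*\setminus B)$ either has $\Lambda>\delta rm$ or has score at least $r/200$.
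\end{lemma}

\subsection{The Adversary}

Let $T\ge rn$, and set
\[
\lambda=\Big\lfloor\frac{T}{J|V|M}\Big\rfloor,\qquad\eta=\frac{\delta}{2400},\qquad\eps^2=\frac\eta\lambda,\qquad\rho=M^{-1/4},\qquad\zeta=\frac{\ob^k}{2pb}\le1.
\]
There are $J$ stages. In stage $j$, the stage-$j$ boards take turns, each lasting $\lambda|G|M_jM$ rounds, that is, $\lambda$ rounds per arm. The stages fill at least $T/2$ rounds, and the adversary idles afterwards.

We first describe a \emph{null game}, in which all arms are bad and tokens are only simulated. We then turn some tokens into good arms while barely changing the distribution of the play.

\paragraph{Credits and Tokens.} Each arm $a$ has a \emph{credit} $w_a^j$ for each stage $j$, initially $1$. Until the end of stage $j$, pulls multiply it by the same factors as $\lr_a$. It is also \emph{trimmed} as follows.
\begin{itemize}
\item Before stage $j$, a credit that exceeds $1000$ is trimmed to $0$.
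\item At the start of stage $j$, a credit of at least $p$ is trimmed to $p$, and any other credit to $0$.
\item During stage $j$, a credit that exceeds $2p$ is trimmed to $0$.
\end{itemize}
For a cluster $v$, define
\[
u_v^j=1+\rho-\frac1M\big(\text{total stage-$j$ credit trimmed so far from the arms of }v\big).
\]
A stage-$j$ token is a pair $(v,\xi)\in V\times[0,1+\rho]$, and it is alive while $\xi\le u_v^j$. Tokens have intensity $(\zeta/M_j)\,d\xi$ on each cluster. Until the turn of their board, only the dead ones are generated: whenever $u_v^j$ drops, we draw a Poisson sample on the interval that it passes.

\paragraph{A Turn.} Draw classes $\sigma_1,\dots,\sigma_J\in[r]$ independently and uniformly. The adversary idles through the turn of a stage-$j$ board if, for some $j'<j$, the board's $j'$th coordinate has class $\sigma_{j'}$. It also idles through the turn if, at its start, some cluster of the board has $u_v^j\notin[0,2p]$. Otherwise it does the following.
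\begin{enumerate}
\item It sets $y_{x,i}=\frac{1}{2pbM_j}\sum_vu_v^j$, summing over the clusters at site $(x,i)$. It applies Lemma~\ref{lem:plant} with $W$ the dead stage-$j$ tokens of the board. Each live token receives an independent position $(v,\xi)$, uniform on the live part of its site.
\item At a site with exactly $Y^*_{x,i}$ accepted live tokens, these become the active tokens. At any other site, $Y^*_{x,i}$ active tokens are drawn afresh. The active tokens thus form a Poisson process of intensity $d\xi/(2pbM_j)$, independent of $O^*$.
\item It runs \textsc{Query}$(O^*\setminus B)$, with tokens killed as the values $u_v^j$ drop. However, whenever the board contains a dead token of a later stage, it idles instead of issuing the query.
\end{enumerate}

A token is \emph{real} if it is an accepted stage-$j$ token of class $\sigma_j$, for some $j$. A round is \emph{costly} if its range contains a cluster with a real token. The strategy has the following property.
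\begin{equation}\tag{P}
\text{No cluster containing a dead real token is ever queried.}
\end{equation}
For a stage-$j$ token, this holds before stage $j$ by step 3. During stage $j$ it follows from Lemma~\ref{lem:plant}(b) and the definition of $C$ in Algorithm~\ref{alg:query}. After stage $j$, the token's cluster is not queried at all.

Let $\mathcal E$ be the event that, at all times and for all $j$ and $v$,
\[
0\le u_v^j-\frac1M\sum_{a\in v}w_a^j\le2\rho.
\]
For a bad arm, the sum of its current and trimmed stage-$j$ credit is a martingale that starts at $1$ and stays in $[0,1500]$. These martingales are orthogonal, since one arm is pulled at a time. By Doob's inequality,
\begin{equation}\label{eq:E}
\Prob\{\mathcal E\text{ fails}\}=O\big(J|V|/(M\rho^2)\big)=o(1).
\end{equation}
This remains true if at most $|V|$ arms are good, because they shift each average by $O(|V|/M)=o(\rho)$.

\begin{lemma}\label{lem:null}
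In the null game, the expected number of costly rounds is at least $T/1000$.
\end{lemma}
\begin{proof}
Fix $j$ and choose a stage-$j$ board uniformly at random. It avoids the classes $\sigma_1,\dots,\sigma_{j-1}$ with probability $(1-1/r)^{j-1}\ge1/2$. Besides \eqref{eq:E}, there are four things to check.

\emph{The profile is large.} By Lemma~\ref{lem:lr}, the expected fraction of cluster arms with $w_a^j=0$ at the start of the stage is at most $10^{-3}+(8+4\eta J)/(r\log4)\le0.002$. So with probability at least $0.99$, at least three quarters of the board's arms have credit $p$. On $\mathcal E$, the values $u_v^j$ then lie in $[0,2p]$ and have average at least $3p/4$. This gives $\sum y_{x,i}\ge\frac38|G|/b=\frac38rm$.

\emph{Later tokens do not interfere.} Their expected number on the board is at most $\sum_{j'>j}2\zeta|G|M_j/M_{j'}=o(1)$.

\emph{The set $B$ is small.} We have $\E|W|\le2\zeta|G|=\ob^kDrm$. By Lemma~\ref{lem:plant}(c), $\E|B|=O(rm/D^2)$, so $|B|\le m/D$ with probability $1-o(1)$.

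\emph{Little intensity is killed.} During the turn, each pull changes one credit martingale by at most $4\eps p$. An arm is trimmed only after its credit has risen by $p$. Hence the expected number of trims is at most $16\eps^2\cdot\lambda|G|M_jM$. Each trim lowers one $u_v^j$ by at most $3p/M$, and so kills intensity at most $3/(2bM_jM)$. Therefore $\E\Lambda\le24\eta rm$, and $\Lambda\le\delta rm$ with probability at least $0.99$.

The algorithm, the rewards, and the later tokens together act as an opponent in the sense of Lemma~\ref{lem:query}. So with probability at least $0.4$, the board is played without interference and has score at least $r/200$. Active tokens in queried ranges are accepted, by Lemma~\ref{lem:plant}(b). Nothing up to the end of stage $j$ depends on $\sigma_j$. A random round of the stage is therefore costly with probability at least $0.4/200$.
\end{proof}

\paragraph{The Real Game.} The good arms must be chosen before play begins. We first reorder the random choices of the null game. At time zero, draw $\sigma_1,\dots,\sigma_J$. On every stage-$j$ board, also draw the entire Poisson process of class $\sigma_j$, its marking, and its acceptance decisions.

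Until the board's turn, the play depends on these objects only through the dead tokens. At that turn, their conditional distribution is therefore the one in Lemma~\ref{lem:plant}(a). We draw the remaining objects of that lemma conditionally on them. This reordering does not change the distribution of the null game. Note that the adversary uses the coordinate $\xi$ of a real token only to learn when it dies.

In the \emph{real game}, each real token instead chooses an independent uniformly random arm of its cluster, and exactly the chosen arms are good. When the stage-$j$ credit of its arm is trimmed from $w$ to $w'$, a live real stage-$j$ token dies with probability $1-w'/w$. Everything else is unchanged. This defines a legal adversary, and (P) still holds.

\begin{lemma}\label{lem:real}
If $n>|V|^{11}$ and $T\ge rn$, then $\Reg(\F_{r,h},T)=\Omega(\sqrt{nTr})$.
\end{lemma}
\begin{proof}
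The expected number of real tokens is at most $\sum_j2\zeta|V|/M_j=o(|V|)$. So with probability $1-o(1)$ there are at most $|V|$ of them and they choose distinct arms.

Fix the algorithm's random seed, and all of the adversary's seeds except those governing the arms and deaths of real tokens. A play is then determined by the rewards and the death times of the real tokens. Consider a play satisfying $\mathcal E$. For a real stage-$j$ token $g$ in cluster $v$ and an arm $a\in v$, let $f_g(a)$ be the stage-$j$ credit trimmed from $a$ at the moment $g$ dies. If $g$ survives, let $f_g(a)$ be the final credit of $a$. Let $\bar f_g$ be the average of $f_g(a)$ over $a\in v$.

Suppose the real tokens choose distinct arms $a_g$. A credit is the product of the likelihood ratio and the survival probabilities $w'/w$. Moreover, $a_g$ is not pulled after $g$ dies or after its stage ends. The play therefore has probability $2^{-T}\prod_gf_g(a_g)$ in the real game. Averaging over the arms, the probability that they are distinct and this play occurs is at most $2^{-T}\prod_g\bar f_g$.

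In the null game, $g$ dies at the given moment iff its coordinate $\xi$ lies in an interval of length $\bar f_g$. If $g$ survives, the relevant interval has length $u_v^j\ge\bar f_g$. Both statements use $\mathcal E$. So the play has probability at least $2^{-T}\prod_g(\bar f_g/(1+\rho))$. Since $(1+\rho)^{|V|}=1+o(1)$, it follows from \eqref{eq:E} that the two games are within $o(1)$ in total variation. By Lemma~\ref{lem:null}, the real game has $\Omega(T)$ costly rounds in expectation.

A costly round incurs regret $\eps$ unless a good arm is pulled. Each pull of a good arm raises the logarithm of its credit by at least $2\eps^2$ in expectation. The arm is never queried again once that credit exceeds $1000$ before its stage, or doubles during it. By Wald's identity, it is pulled $O(\eps^{-2})$ times in expectation. Good arms thus receive $O(|V|\lambda)=o(T)$ pulls, and the regret is $\Omega(\eps T)=\Omega(\sqrt{nTr})$.
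\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all large $n$, there are $n$ points in the plane for which the family $\F$ of axis-parallel rectangles satisfies, for all $T\ge n\log\log n$,
\[
\Reg(\F,T)=\Omega\left(\sqrt{\frac{nT\log\log n}{\log\log\log n}}\right).
\]
\item[(b)] For all large $\kappa$ and all $n\ge2^\kappa$, there is a family $\F$ in which each arm lies in at most $\kappa$ ranges and $\Reg(\F,T)=\Omega(\sqrt{nT\log\kappa})$ for all $T\ge n\log\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:geom} and~\ref{lem:real}. For (a), take $h=1$. Then $\log\log|V|=O(r\log r)$, so $r$ can be a small constant times $\log\log n/\log\log\log n$. For (b), take $h=r$. Then both $\log|V|$ and the number of ranges containing an arm are $2^{O(r)}$, so $r$ can be a small constant times $\log\kappa$.
\end{proof}

\section{Conclusion and Future Work}

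The hitting number, which governs the sample complexity in~\cite{BKR21}, does not govern regret. Intervals cost $O(\sqrt{nT})$ for every $\tau$, whereas boxes with $\tau=1$ can cost $\sqrt{nT\log\log n}$, and almost the same cost appears already in the plane.

Our planar bounds differ by a factor $\sqrt{\log\log\log n}$. The loss arises because our rectangles cannot drop individual classes, which forces the cap $c$ to grow with $r$. We do not know whether it can be removed. It also remains open whether Theorem~\ref{thm:main}(b) holds when $n$ is polynomial in $\kappa$.

\appendix
\section{Missing Proofs from Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:dev}}
For a power of two $s$, let $X_s=\max_{s\le s'<2s}|\muhat_a(s')-\mu_a|$. Hoeffding's maximal inequality gives $\Prob\{X_s\ge z\}\le2e^{-sz^2}$. Hence $\E X_s^{2q}=O(s^{-q})$ and
\[
\Prob\{X_s>\phi(2s,x)+\eps\}\le2(2s/x)^{12}e^{-s\eps^2}.
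\]
This block contributes to $\Delta_a(x)$ only on that event. By Cauchy--Schwarz,
\[
\E(\Delta_a(x)/\eps)^q\le O\big((x\eps^2)^{-6}\big)\sum_s(s\eps^2)^{6-q/2}e^{-s\eps^2/2}.
\]
The sum over powers of two is $O(1)$ because $6-q/2\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:over}}
For the pulled arm $a$, we have $\theta_t-\mu_a\le\eps+(\muhat_a-\mu_a-\eps)^+ +\phi(N_a,x_a)$. The middle terms have expected sum at most
\[
n\sum_{s\ge1}\int_\eps^\infty e^{-2sz^2}dz\le n\int_\eps^\infty\frac{dz}{2z^2}=\frac n{2\eps}.
\]
For the last terms, use $\log(e+x/s)\le\log(e+x\eps^2)+\log^+(1/(s\eps^2))$. In terms of the final values of $N_a$ and $x_a$, the bonuses of arm $a$ sum to $O(\sqrt{N_a\log(e+x_a\eps^2)}+1/\eps)$. By Cauchy--Schwarz and concavity of the logarithm, the total over all arms is $O(\sqrt{nT\log(e+\Gamma)})$. \qed

\section{Missing Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:plant}}
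\label{app:plant}

It suffices to couple one class with its part of an ideal pair. We can then draw the whole ideal pair, draw each class conditionally on its part, and let $B$ be the union of the resulting $r$ exceptional sets. So we drop the class index.

Given the marking, the accepted live counts $Y_x\sim\Poi(y_xA_x)$ are independent. Write $Y_L=\sum_{x\in L}Y_x$ and $y_L=\sum_{x\in L}y_x\le1$. Then $Y_L\sim\Poi(\omega_Ly'_L)$, where $y'_L=\sum_{x\in L}y_xA_x/\omega_L$. Two points of $L$ share no other line, so the terms of $y'_L$ are independent of each other and of $\omega_L$. They have means $y_x$ and are at most $\ob^k/b\le b^{-1/2}$. In particular, $\mathrm{Var}(y'_L)\le b^{-1/2}$.

Draw independent uniform variables $\upsilon_L\in[0,1]$. Declare $L$ \emph{open}, and write $o_L=1$, iff $\upsilon_L\le\pi_L(\omega_L,Y_L)$, where
\[
\pi_L(\omega,i)=\begin{cases}
\gamma^{c-i}e^{-(1-\gamma)y_L}&\text{if $i\le c$ and $\omega=\gamma$},\\
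0&\text{if $i\le c$ and $\omega=\ob$},\\
\beta&\text{if $i>c$}.
\end{cases}
\]
The factor $\gamma^{-i}$ compensates for the scarcity of tokens on sparse lines. Let $P$ be the law of $(Y,o)$, and let $Q$ be the product law of the ideal pair.

\paragraph{Step 1: $\KL(P\|Q)=O(km\beta_0^2)$.} Define
\[
f_L(\omega,i,o)=\Prob\{\omega_L=\omega\}\;\omega^ie^{-(\omega-1)y_L}\;\frac{\Ber_{\pi_L(\omega,i)}(o)}{\Ber_\beta(o)},\qquad F_L(i,o)=\sum_\omega f_L(\omega,i,o).
\]
Since $\prod_xA_x^{Y_x}=\prod_L\omega_L^{Y_L}$, the joint law of $(\omega,Y,o)$ equals
\[
Q(Y,o)\,e^{Z}\prod_Lf_L(\omega_L,Y_L,o_L),\qquad Z=\sum_L(\omega_L-1)y_L-\sum_xy_x(A_x-1),
\]
and $\E Z=0$. Compare it with the probability distribution $Q(Y,o)\prod_L(f_L/F_L)$. Forgetting $\omega$ does not increase relative entropy, so
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le\sum_L\E\log F_L(Y_L,o_L).
\end{equation}
Let $g(i)=\E[\omega_L^ie^{-(\omega_L-1)y_L}]$, so that $1-3\beta_0\le g(i)\le\ob^i+3\beta_0$. For $i\le c$, the identity $\beta=\beta_0\gamma^c$ gives $F_L(i,1)=1$ and $F_L(i,0)=(g(i)-\beta)/(1-\beta)$. For $i>c$, we have $F_L(i,o)=g(i)$. In all cases,
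\[
|F_L(i,o)-1|=O\big(\beta_0(1+i)2^i\big),\qquad|\log F_L(i,o)|=O(1+i).
\]

Let $H(z)$ be the expectation of $\log F_L(Y_L,o_L)$ when $y'_L$ is replaced by the constant $z$. At $z=y_L$, the function $F_L$ is exactly the density of $(Y_L,o_L)$ with respect to $\Poi(y_L)\otimes\Ber(\beta)$. So $H(y_L)$ is a relative entropy. It is at most the corresponding $\chi^2$-divergence, which is $O(\beta_0^2)$.

Differentiating a Poisson expectation in its mean gives $|H'(z)|=O(1+z)$. By the variance bound, $\E H(y'_L)\le H(y_L)+O(b^{-1/4})=O(\beta_0^2)$. Summing over the $km$ lines in \eqref{eq:kl} completes this step.

\paragraph{Step 2: Coupling.} Generate the two samples one coordinate at a time. At each coordinate, maximally couple its conditional law $P'$ under $P$ with its law $Q'$ under $Q$. Let $\mathsf h^2=\sum_z(\sqrt{P'(z)}-\sqrt{Q'(z)})^2\le\KL(P'\|Q')$. The probability of disagreement is at most
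\[
\sum_{z\ne0}|P'(z)-Q'(z)|\le\mathsf h^2+2\mathsf h\sqrt{Q'(z\ne0)}.
\]
The values $Q'(z\ne0)$ sum to at most $m+Dm$ over all coordinates. By the chain rule and Cauchy--Schwarz, the expected number of disagreements is at most
\[
\KL(P\|Q)+2\sqrt{2Dm\,\KL(P\|Q)}=O(mK^{3/2}k^{-1/2})=O(mK^{-8}).
\]
Draw the marking, the variables $\upsilon_L$, the unaccepted live tokens, and the decisions for $W$ conditionally on $(Y,o)$. This gives (a).

\paragraph{Step 3: The Exceptional Lines.} Put a line of $O^*$ into $B$ in each of the following three cases. Together they ensure (b).

\emph{Case I: the line is not open.} By Step 2, there are $O(mK^{-8})$ such lines in expectation.

\emph{Case II: it is open and contains a point with $Y_x\ne Y_x^*$.} At such a point $Y_x\ge1$ or $Y^*_x\ge1$. Let $\deg(x)$ count the lines through $x$ that are sparse or have $\upsilon_L\le\beta$; these include all open lines through $x$. After reweighting the probability measure by $A_x$, each line through $x$ is counted independently with probability at most $\gamma\beta_0+\beta\le2\beta_0$. Hence
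\[
\E\sum_xY_x\deg(x)^2=\sum_xy_x\E[A_x\deg(x)^2]=O(mK^2).
\]
The same bound holds for $Y^*$ and the degrees in $O^*$, by independence. By Cauchy--Schwarz, this case contributes $O(\sqrt{mK^{-8}\cdot mK^2})=O(m/K^3)$ lines in expectation.

\emph{Case III: it is open, has $Y_L\le c$, and contains an accepted dead token.} Such a line is sparse. Given a marking in which $L$ is sparse, the probability that $L$ is open with $Y_L\le c$ is at most $\sum_i\gamma^{c-i}(\gamma y'_L)^i/i!=\gamma^ce^{y'_L}$. A given dead token at $x\in L$ is accepted independently with probability $\gamma\ob^{-k}A_x/\omega_L$. This token therefore puts $L$ into $B$ with probability at most
\[
\beta_0\gamma^{c+1}\ob^{-k}\,\E\big[(A_x/\omega_L)e^{y'_L}\big]\le e^3\beta\gamma\ob^{-k}.
\]
Here the term of $x$ in $y'_L$ is at most $1$, and the other terms contribute a factor of at most $\prod_{x'\in L}(1+2y_{x'})\le e^2$. Summing over the $k$ lines through each dead token gives $O(\gamma D\ob^{-k})$ per token.

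Since $K\ge D$, summing over the classes proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:query}}
\label{app:query}

All runs use the same tokens and the same random seeds.

\paragraph{Balanced Distributions Exist.} Let $y(L)\le r$ be the total intensity of $L\times[r]$. Give a line $L$ mass $\tilde\nu(L)=e^{y(L)}/(Dm)$ if $L\in O^*$ and $L\times[r]$ has no active token, and mass zero otherwise. Then $\E[m\tilde\nu(x)]=1$. Two lines through $x$ share intensity at most $r/b$, so
\[
\E(m\tilde\nu(x))^2\le e^r/D+e^{r/b}=1+o(1).
\]
Thus $\sum_x|m\tilde\nu(x)-1|=o(b^k)$ with probability $1-o(1)$. Deleting any $m/D$ lines changes this sum by at most $b^ke^r/D^2=o(b^k)$. The remaining mass is then $1+o(1)$, and normalizing it gives a balanced distribution. Its lines never contain a removed token. So, with probability $1-o(1)$, every run finds a balanced distribution in every slot.

With probability $1-o(1)$, there are also at least $rm/3$ active tokens and $|O^*|\le2Dm$. In that case there are at most $(2eD^2)^{m/D}=e^{o(m)}$ choices of $B$. It now suffices to fix $O^*$ and $B$, and to show that the estimates below fail with probability $e^{-\Omega(m)}$.

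\paragraph{Domination.} Condition on the history of the run: the opponent's choices, the drawn lines, and the removed tokens. The only information about the remaining tokens is that certain sets $L\times\{i\}$ contained at most $c$ active tokens. So the remaining tokens form a Poisson process on the unexplored region, conditioned on a decreasing event. By the Harris inequality, we may bound conditional expectations of increasing functions as if the process were Poisson. We will use that a Poisson variable $X$ with mean at most $1$ satisfies $\E e^{X\mathbf 1\{X>c'\}}\le e^{\chi(c')}$.

\paragraph{Few Tokens Are Removed.} Let $R$ be the total number of removed tokens. The number killed in a region of intensity $z$ has conditional exponential moment at most $e^{(e-1)z}$. The number discarded in one slot has conditional exponential moment at most $e^{r\chi(c)}$. Hence
\[
\E\exp\big(R-(e-1)\Lambda-sr\chi(c)\big)\le1.
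\]
The choice of $c$ gives $sr\chi(c)\le\delta rm/2$. So, except with probability $e^{-\delta rm/2}$, the bound $\Lambda\le\delta rm$ implies $R\le3\delta rm$.

\paragraph{Drawn Lines Meet Many Classes.} Consider the start of a slot with distribution $\nu$. The sites over grid points outside $U_\nu$ have intensity at most $0.001rm$. Except with probability $e^{-\Omega(m)}$, they hold at most $0.003rm$ remaining tokens.

Let $X_{L,i}$ count the remaining tokens in $(L\cap U_\nu)\times\{i\}$. The exponents $m\nu(L)/2$ sum to at most $1$ at each point of $U_\nu$. By domination and Finner's inequality,
\[
\E\exp\Big(\frac m2\sum_L\nu(L)\sum_i(X_{L,i}-12)^+\Big)\le e^{rm\chi(12)/2}\le e^{0.0005rm}.
\]
So $\sum_L\nu(L)\sum_i(X_{L,i}-12)^+\le0.002r$, except with probability $e^{-\Omega(m)}$. A union bound makes both estimates hold in all $s\le rm$ slots.

Suppose now that $\Lambda\le\delta rm$. In every slot, at least $0.33rm$ remaining tokens lie over $U_\nu$, and the drawn line contains each with probability at least $1/(2m)$. Let $n_\ell$ be the number of classes with an active token on the line drawn in slot $\ell$, counted before discarding. Since $\mathbf 1\{X\ge1\}\ge(X-(X-12)^+)/12$, the expectation of $n_\ell$ given the past and all the tokens is at least
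\[
(0.165r-0.002r)/12\ge r/80.
\]
We have $0\le n_\ell\le r$ and $s\ge m$. By Azuma's inequality, except with probability $e^{-\Omega(m)}$, the average of the $n_\ell$ is within $r/400$ of the average of these conditional expectations. It is therefore at least $r/100$.

\paragraph{The Score.} Let $R_\ell$ be the number of tokens removed in slot $\ell$. Throughout the slot, the queried range contains active tokens in at least $n_\ell-(r/h)R_\ell$ classes. Indeed, if $R_\ell<h$, then the adversary does not idle and drops at most $R_\ell$ classes. If $R_\ell\ge h$, the bound is nonpositive. Averaging over the $s=rm/h$ slots, the score is at least
\[
\frac r{100}-\frac Rm\ge\frac r{100}-3\delta r\ge\frac r{200}.
\]
This proves the lemma. \qed

\end{document}
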